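\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\LL}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\Id}{\operatorname{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hyp}[theorem]{Hypothesis}
\numberwithin{equation}{section}

\begin{document}

\title[Lower bounds on Rubinstein distances]{Lower bounds on Rubinstein distances on Poisson and Wiener spaces and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60G55, 60H07, 60E15, 49Q22}
\keywords{Configuration space, Poisson measure, Wiener space, Rubinstein distance, weak-type inequality, obstacle problem, laminate}

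\begin{abstract}
Consider the homogeneous Poisson measure over $\R^k$ with the quadratic matching distance, or the Wiener measure with the Cameron--Martin distance. The Rubinstein distance $\T$ to a measure with square-integrable density $L$ is known to be at most $\E|v|$, where $v=\nabla\LL^{-1}(L-1)$, whenever this field exists. We prove the dimension-free converse $\T\ge\sup_{t>0}t^{-1}\E[\min(|v|,t)^2]$. For every law of $|v|$ with finite second moment, both bounds are attained in the limit, up to scaling. It follows that $\E|v|\le\T(1+\log(\|v\|_2/\T))$, sharply for each value of $\|v\|_2/\T$, and that the upper bound is asymptotically exact when $|v|$ concentrates. An example shows that the analogous converse fails for the discrete gradient and the total variation distance.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Gamma$ be the configuration space over $\R^k$ and $\mu$ the Poisson measure with Lebesgue intensity. The distance $\rho_2$ between two configurations is the least $\ell^2$ norm of the displacements in a matching of their points. The associated Rubinstein distance between two point processes is
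\[
\T_{\rho_2}(\nu,\nu')=\inf\int\rho_2(\omega,\eta)\dd\gamma(\omega,\eta),
\]
where $\gamma$ runs over the couplings of their laws $\nu$ and $\nu'$. Suppose that $\nu$ has a density $L\in L^2(\mu)$, and let $\nabla$ and $(P_t)$ be the differential gradient and the heat semi-group on $\Gamma$. The method of Decreusefond, Joulin and Savy \cite[Proposition~3.1]{DJS} gives
\begin{equation}\label{eq:upper}
\T_{\rho_2}(\nu,\mu)\le\E|v|,\qquad v=\int_0^\infty\nabla P_tL\dd t,
\end{equation}
provided the integral converges in $L^1$. Here $|v|^2=\sum_{x\in\omega}|v(\omega,x)|^2$. Their statement involves the larger quantity $\sum_x|v(\omega,x)|$, but their proof yields \eqref{eq:upper}. On Wiener space the same inequality is due to Feyel and \"Ust\"unel \cite[Theorem~3.2]{FU}.

We ask how much is lost in \eqref{eq:upper}. For a nonnegative random variable $Z$, put
\[
\kappa(Z)=\sup_{t>0}\frac{\E[\min(Z,t)^2]}{t}\ \ge\ \sup_{t>0}\,t\,\mathbb P(Z\ge t).
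\]
Our first main result, Theorem~\ref{thm:main}, says that under the same assumptions
\begin{equation}\label{eq:sandwich}
\kappa(|v|)\le\T_{\rho_2}(\nu,\mu)\le\E|v|.
\end{equation}
In particular the distance lies between the weak and the strong $L^1$ norms of one field, with constant $1$ on both sides. Our second main result, Theorem~\ref{thm:sharp}, shows that for every law of $|v|$ with finite second moment, each end of \eqref{eq:sandwich} is approached, after scaling, by densities between $1/2$ and $3/2$. Both theorems also hold on Wiener space.

For the Wasserstein distance of order $2$, comparisons with $\|v\|_2$ under bounds on the densities go back to Loeper \cite{Lo} and Peyre \cite{Pe}. The Rubinstein distance is instead the least $L^1$ norm of a field with divergence $L-1$; see Riabov \cite{Ri} for Wiener space. The field $v$ is the gradient part of any such field, and the projection onto gradients is unbounded on $L^1$. In finite dimension, Calder\'on--Zygmund theory gives a weak-type substitute with a constant depending on the dimension. Lipschitz truncation, as used by Ambrosio, Stra and Trevisan \cite{AST}, gives lower bounds up to constants when a higher moment of the field is controlled, and dimension-free truncations are built in \cite{ABT}. The lower bound in \eqref{eq:sandwich} needs no such control and loses no constant. We are not aware of an earlier statement of it.

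The proof splits a field by means of an obstacle problem. Its use for dimension-free weak-type estimates is an idea of Ouyang, Spector and Stockdale \cite{OSS}, who treated the Euclidean Riesz transform. We use no result of that work, and we make no priority claim for Euclidean versions of our projection inequality, Proposition~\ref{prop:abstract}. Here the obstacle problem is posed for vector fields in infinite dimension. It is combined with an $L^1$ estimate in the manner of Brezis and Strauss \cite{BS}, and with a pointwise inequality modelled on the martingale inequalities of Burkholder \cite{Bu} and Choi \cite{Ch}. The examples are built from staircase laminates, a device borrowed from \cite{CFM,BSV}.

Section~\ref{sec:prelim} sets out the framework. Section~\ref{sec:lower} contains an abstract inequality and the two main theorems. In Section~\ref{sec:appl} we derive reverse forms of \eqref{eq:upper}, compute an asymptotic distance between point processes, and show that the discrete resolvent bound of \cite{DJS} has no converse of this kind.

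\section{Preliminaries}\label{sec:prelim}

Let $X$ be a Polish space with a probability measure $\mu$ and a lower semi-continuous distance $\rho$, possibly infinite. Expectation under $\mu$ is written $\E$. Let $\HH$ be the space of square-integrable sections, called fields, of a measurable family of separable Hilbert spaces over $X$. We write $|u|$ and $u\cdot w$ for the pointwise norm and product, $\langle u,w\rangle=\E[u\cdot w]$, and $\|u\|_p=(\E|u|^p)^{1/p}$.

\subsection{Commutation and the Rademacher property}

Let $\nabla:L^2(\mu)\to\HH$ be closed and densely defined. Put $\delta=\nabla^*$, $\LL=\delta\nabla$, $P_t=e^{-t\LL}$ and $R_\alpha=(\alpha+\LL)^{-1}$ for $\alpha>0$.

\begin{hyp}\label{hyp}
The following properties hold.
\begin{enumerate}
\item[(i)] The semi-group $(P_t)$ is Markov and ergodic. If $F,G\in\Dom\nabla$ and $\Psi\in C^1(\R^2)$ has bounded derivatives, then $\Psi(F,G)\in\Dom\nabla$ and its gradient is given by the chain rule.
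\item[(ii)] There is a strongly continuous self-adjoint semi-group $Q_t=e^{-tA}$ on $\HH$ such that $\nabla P_t=Q_t\nabla$ on $\Dom\nabla$ and $|Q_tw|\le P_t|w|$ for $w\in\HH$.
\item[(iii)] Every bounded measurable $1$-Lipschitz function $F$ belongs to $\Dom\nabla$ and satisfies $|\nabla F|\le1$. Conversely, every $F\in\Dom\nabla$ with $|\nabla F|\le1$ is $1$-Lipschitz on a set of full measure.
\end{enumerate}
\end{hyp}

By (iii) and the Kantorovich--Rubinstein duality (see \cite[Section~2]{DJS}), probability measures $\nu,\nu'$ with densities $L,L'\in L^2(\mu)$ satisfy
\begin{equation}\label{eq:dual}
\T_\rho(\nu,\nu')=\sup\{\E[F(L-L')]:F\in\Dom\nabla,\ |\nabla F|\le1\}.
\end{equation}

\subsection{The two spaces}

\noindent\textbf{\textit{Wiener space.}} Take $X=\R^{\mathbb N}$ with the standard Gaussian measure, the $\ell^2$ distance and the Malliavin derivative. Then (i) and (ii) are classical, with $Q_t=e^{-t}P_t$ \cite{Nu}, and (iii) is the theorem of Enchev and Stroock \cite{ES}.

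\medskip
\noindent\textbf{\textit{Poisson space.}} Take $X=\Gamma$, the space of locally finite sums $\omega=\sum_i\varepsilon_{x_i}$ of Dirac masses on $\R^k$, and let $\mu$ be the Poisson measure with Lebesgue intensity. Set
\[
\rho_2(\omega,\eta)^2=\inf\Big\{\sum_i|h_i|^2:\ \eta=\sum_i\varepsilon_{x_i+h_i}\Big\}.
\]
A field assigns a vector $w(\omega,x)\in\R^k$ to each $x\in\omega$, and $|w|$ is the $\ell^2$ norm of these vectors. By the Mecke formula, $\widetilde w(\omega,x)=w(\omega+\varepsilon_x,x)$ identifies $\HH$ with $L^2(\mu\otimes\mathrm dx;\R^k)$.

A cylinder function is a $C_b^\infty$ function of finitely many sums $\sum_{x\in\omega}f(x)$ with $f\in C_c^\infty(\R^k)$. For such $F$,
\begin{equation}\label{eq:grad}
\widetilde{\nabla F}(\omega,x)=\nabla_x\,F(\omega+\varepsilon_x).
\end{equation}
The operator $\nabla$ is the closure of this gradient. Since $\E\int_K|F(\omega+\varepsilon_x)|\dd x=\E[|F|\,\omega(K)]$ for compact $K$, formula \eqref{eq:grad} remains true on $\Dom\nabla$ in the sense of distributions.

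By \cite{AKR}, property (i) holds, and $P_tF(\omega)=\mathbf E F(\omega_t)$, where $\omega_t=\sum_i\varepsilon_{x_i+B_i(t)}$. Here the $B_i$ are independent Brownian motions with semi-group $p_t=e^{t\Delta}$, and $\mathbf E$ averages over them. The first half of (iii) is the Rademacher theorem of \cite[Theorem~1.3]{RS}; see also \cite[Lemma~2.5]{DJS}. The remaining properties are known in various forms \cite{ADL,EH,DS}, and we include a proof.

For a Schwartz function $g$ with $-1<g\le0$, put $e_g(\omega)=\prod_{x\in\omega}(1+g(x))$.

\begin{lemma}\label{lem:poisson}
The Poisson space satisfies Hypothesis~\ref{hyp}, and the functions $e_g$ span a core for $\LL$.
\end{lemma}

\begin{proof}
We have $\E[e_ge_h]=\exp\int(g+h+gh)\dd x$. Cutting off $g$, we deduce that $e_g\in\Dom\nabla$ and $\widetilde{\nabla e_g}=e_g\otimes\nabla g$. The same formula shows that $t\mapsto P_te_g=e_{p_tg}$ is differentiable in $L^2(\mu)$. The span of the $e_g$ is dense and invariant under $P_t$. It is therefore a core for $\LL$, and so for $\nabla$.

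Define $Q_tw(\omega,x_i)=\mathbf E\,w(\omega_t,x_i+B_i(t))$. Jensen's inequality in $\ell^2$ gives $|Q_tw|\le P_t|w|$. In the Mecke representation $Q_t=P_t\otimes p_t$, which is a strongly continuous self-adjoint semi-group. Both $\nabla P_te_g$ and $Q_t\nabla e_g$ are represented by $e_{p_tg}\otimes\nabla p_tg$. This proves (ii).

Now let $F\in\Dom\nabla$ with $|\nabla F|\le1$. Choose cylinder functions $F_n$ such that $\sum_n(\|F_n-F\|_2^2+\|\nabla F_n-\nabla F\|_2^2)<\infty$, and put $G_n=(|\nabla F_n|-1)_+$. Fix $t>0$. For $\omega$ in a set $\Gamma_t$ of full measure, $\omega_t$ is almost surely locally finite, $\mathbf EF_n(\omega_t)\to P_tF(\omega)$, and $\mathbf E[G_n(\omega_t)^2]\to0$.

Let $\omega=\sum\varepsilon_{x_i}$ and $\eta=\sum\varepsilon_{x_i+h_i}$ belong to $\Gamma_t$, with $|h|^2=\sum|h_i|^2<\infty$. Put $\omega_t^s=\sum\varepsilon_{x_i+sh_i+B_i(t)}$. The Cameron--Martin formula and the Cauchy--Schwarz inequality give
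\begin{align*}
|\mathbf EF_n(\eta_t)-\mathbf EF_n(\omega_t)|
&\le|h|\int_0^1\big(1+\mathbf EG_n(\omega_t^s)\big)\dd s\\
&\le|h|\Big(1+e^{|h|^2/4t}\,\mathbf E[G_n(\omega_t)^2]^{1/2}\Big).
\end{align*}
Hence $P_tF$ is $1$-Lipschitz on $\Gamma_t$. We conclude by letting $t\to0$ along a sequence for which $P_tF\to F$ almost everywhere.
\end{proof}

\section{Lower bounds on Rubinstein distances}\label{sec:lower}

\subsection{An abstract inequality for vector fields}

Assume (i) and (ii) of Hypothesis~\ref{hyp} and fix $\alpha>0$. The operator $S=\nabla R_\alpha^{1/2}$ is a contraction, so $\Pi=SS^*$ satisfies $0\le\Pi\le\Id$. Thus
\begin{equation}\label{eq:Pi}
\|\Pi g\|_2^2\le\langle\Pi g,g\rangle\quad(g\in\HH),\qquad
\Pi u=\nabla R_\alpha\delta u\quad(u\in\Dom\delta).
\end{equation}

\begin{proposition}\label{prop:abstract}
For all $u\in\HH$ and $t>0$, we have $\E[\min(|\Pi u|,t)^2]\le t\,\|u\|_1$.
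\end{proposition}

We need two lemmas. The first says that $\Pi(\alpha+A)$ is a local operator. The cut-off argument in its proof is the usual one of Malliavin calculus \cite[Section~1.3]{Nu}.

\begin{lemma}\label{lem:local}
Let $b\in\HH$ and $w=(\alpha+A)^{-1}b$. Then $\Pi b=0$ almost everywhere on $\{|w|=0\}$.
\end{lemma}

\begin{proof}
For $F\in\Dom\nabla$, the commutation relation gives
\[
\langle w,\nabla F\rangle=\langle b,\nabla R_\alpha F\rangle=\E[F\,R_\alpha^{1/2}S^*b].
\]
Hence $w\in\Dom\delta$, the function $G=\delta w=R_\alpha^{1/2}S^*b$ belongs to $\Dom\nabla$, and $\nabla G=\Pi b$. Moreover, for $t>0$,
\[
t^{-1}\E\big[|w|(|w|-P_t|w|)\big]\le t^{-1}\langle w,w-Q_tw\rangle\le\langle w,Aw\rangle,
\]
so $|w|\in\Dom\nabla$ by the spectral theorem.

Take $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=1$, and a bounded $F\in\Dom\nabla$. Then
\[
\E[G\,F\zeta(n|w|)]=\E[\zeta(n|w|)\,w\cdot\nabla F]+\E[F\,n\zeta'(n|w|)\,w\cdot\nabla|w|].
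\]
The first term on the right is $O(1/n)$. The integrand in the second is bounded by a constant times $\one_{\{0<|w|<1/n\}}\big|\nabla|w|\big|$. Letting $n\to\infty$ gives $\E[GF\one_{\{|w|=0\}}]=0$. Such functions $F$ are dense in $L^2(\mu)$, so $G=0$ on $\{|w|=0\}$.

Finally, the functions $\int_0^G\zeta(ns)\dd s$ tend to $0$ uniformly, while their gradients $\zeta(nG)\nabla G$ tend to $\one_{\{G=0\}}\nabla G$ in $\HH$. Since $\nabla$ is closed, $\nabla G=0$ on $\{G=0\}$.
\end{proof}

\begin{lemma}\label{lem:obstacle}
Let $u\in\HH$ and $\lambda>0$. There are $g\in\HH$ and $w\in\Dom A$ such that
\[
u=g+(\alpha+A)w,\qquad\|g\|_1\le\|u\|_1,\qquad|g|\le\lambda,
\]
and $|g|=\lambda$ almost everywhere on $\{|w|>0\}$.
\end{lemma}

\begin{proof}
For $r\ge0$, let $w_r$ be the minimizer on $\Dom A^{1/2}$ of the continuous, strongly convex functional
\[
J_r(w)=\tfrac12\|(\alpha+A)^{1/2}w\|_2^2+\lambda\,\E\sqrt{r^2+|w|^2}-\langle u,w\rangle.
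\]
For $r>0$, the Euler--Lagrange equation shows that $w_r\in\Dom A$ and
\begin{equation}\label{eq:EL}
(\alpha+A)w_r+g_r=u,\qquad g_r=\frac{\lambda w_r}{\sqrt{r^2+|w_r|^2}}.
\end{equation}
Let $e=w_r/|w_r|$, with $e=0$ where $w_r=0$. Since $\|Q_tw_r\|_1\le\|w_r\|_1$,
\[
\langle Aw_r,e\rangle=\lim_{t\to0}t^{-1}\big(\|w_r\|_1-\langle Q_tw_r,e\rangle\big)\ge0.
\]
Pairing \eqref{eq:EL} with $e$ therefore gives $\|g_r\|_1\le\|u\|_1$.

Put $w=w_0$. From $0\le J_r-J_0\le\lambda r$ and strong convexity we get
\[
\tfrac\alpha2\|w_r-w\|_2^2\le J_0(w_r)-J_0(w)\le\lambda r.
\]
Along a sequence $r\to0$, we thus have $w_r\to w$ almost everywhere, and $g_r$ converges weakly to some $g$. The bounds $|g|\le\lambda$ and $\|g\|_1\le\|u\|_1$ pass to the weak limit, as does the identity $w=(\alpha+A)^{-1}(u-g)$. On $\{|w|>0\}$, bounded convergence gives $g=\lambda w/|w|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:abstract}]
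Apply Lemma~\ref{lem:obstacle} with $\lambda=2t$, and put $p=|\Pi g|$. By \eqref{eq:Pi}, $\E p^2\le\E[p|g|]$. Hence
\[
t\|u\|_1\ge t\|g\|_1\ge\E H,\qquad H=p^2+|g|(t-p).
\]
On $\{|w|>0\}$ we have $|g|=2t$, so $H=t^2+(p-t)^2\ge t^2$. On $\{|w|=0\}$ we have $p=|\Pi u|$, by Lemma~\ref{lem:local} applied to $b=u-g$. There $H\ge p^2$ if $p\le t$, and $H\ge p^2+2t(t-p)\ge t^2$ if $p>t$. In all cases $H\ge\min(|\Pi u|,t)^2$.
\end{proof}

\subsection{A lower bound on $\T_\rho$}

Let $\nu,\nu'$ be probability measures with densities $L,L'\in L^2(\mu)$, and put
\[
v_\alpha=\nabla R_\alpha(L-L')=\int_0^\infty e^{-\alpha t}\,\nabla P_t(L-L')\dd t.
\]
We say that $v$ is \emph{the field of $(\nu,\nu')$} if $\|v_\alpha-v\|_1\to0$ as $\alpha\to0$. When the integral in \eqref{eq:upper} converges in $L^1$, it is the field of $(\nu,\mu)$. On Wiener space the field always exists and belongs to $\HH$, because of the spectral gap. Here is the first main result.

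\begin{theorem}\label{thm:main}
Assume Hypothesis~\ref{hyp}, and let $\nu,\nu'$ be probability measures with densities in $L^2(\mu)$. Then
\[
\sup_{\alpha>0}\kappa(|v_\alpha|)\le\T_\rho(\nu,\nu')\le\liminf_{\alpha\to0}\E|v_\alpha|.
\]
If the field $v$ of $(\nu,\nu')$ exists, then $\kappa(|v|)\le\T_\rho(\nu,\nu')\le\E|v|$.
\end{theorem}

\begin{proof}
Write $f=L-L'$ and $\T=\T_\rho(\nu,\nu')$. The upper bound is the argument of \cite{DJS}. If $|\nabla F|\le1$, ergodicity gives
\[
\E|v_\alpha|\ge\langle\nabla F,v_\alpha\rangle=\E[F(f-\alpha R_\alpha f)]\longrightarrow\E[Ff],
\]
and we apply \eqref{eq:dual}.

For the lower bound, let $\T<\tau<\infty$. We claim that $f$ belongs to the closure in $L^2(\mu)$ of the convex set $\{\delta u:u\in\Dom\delta,\ \|u\|_1\le\tau\}$. Otherwise some $F\in L^2(\mu)$ satisfies
\[
\E[Ff]>\tau c,\qquad c=\sup\{\E[F\delta u]:u\in\Dom\delta,\ \|u\|_1\le1\}.
\]
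Then $c<\infty$ and $|\E[F\delta u]|\le c\|u\|_1\le c\|u\|_2$, so $F\in\Dom\delta^*=\Dom\nabla$. Since $\Dom\delta$ is dense in $\HH$, we also get $|\nabla F|\le c$. By \eqref{eq:dual} and scaling, $\E[Ff]\le c\T$, a contradiction.

Choose accordingly $u_n$ with $\|u_n\|_1\le\tau$ and $\delta u_n\to f$. The operator $\nabla R_\alpha$ is bounded, so $\Pi u_n\to v_\alpha$ in $\HH$ by \eqref{eq:Pi}. Proposition~\ref{prop:abstract} gives $\E[\min(|v_\alpha|,t)^2]\le t\tau$. Let $\tau\downarrow\T$, and then, for the last assertion, let $\alpha\to0$.
\end{proof}

\subsection{Optimality for every law}

The second main result shows that both bounds are optimal for each law of the field separately.

\begin{theorem}\label{thm:sharp}
Consider the Poisson space over $\R^k$, $k\ge1$, or the Wiener space. Let $Z\ge0$ satisfy $0<\E Z^2<\infty$, and let $\tau$ be either $\kappa(Z)$ or $\E Z$. There are numbers $\theta_n>0$ and probability measures $\nu_n$, with densities between $1/2$ and $3/2$, such that the field $v^n$ of $(\nu_n,\mu)$ exists and
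\[
|v^n|/\theta_n\to Z\ \text{in law},\qquad
\|v^n\|_2^2/\theta_n^2\to\E Z^2,\qquad
\T_\rho(\nu_n,\mu)/\theta_n\to\tau.
\]
\end{theorem}

Call a \emph{laminate} a law on $\R^2$ obtained from the Dirac mass at $(0,0)$ by finitely many splittings. A splitting replaces part of an atom by two atoms which have the same total mass and barycentre, and differ in one coordinate only.

We use the following standard fact; see \cite[Lemma~3.2]{MS}, followed by cut-off and mollification. Suppose that the law of $(a,b)$ is a laminate and that $O\subset\R^d$ is bounded and open, with $d\ge2$. Then there are $\varphi_n,\psi_n\in C_c^\infty(O)$, tending uniformly to $0$ and with uniformly bounded gradients, such that $\limsup\|\nabla\varphi_n\|_\infty\le\max|a|$ and
\begin{equation}\label{eq:laminate}
(\nabla\varphi_n,\nabla\psi_n)\longrightarrow(a\,\mathbf e_1,\,b\,\mathbf e_2)
\end{equation}
in law under the uniform measure on $O$. Each splitting is realized by adding a fine oscillation, in the first variable to $\varphi$ or in the second to $\psi$, on a set where both gradients are constant.

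\begin{lemma}\label{lem:stair}
If $Z\ge0$ takes finitely many values, there is a pair $(a,b)$ whose law is a laminate, such that $|a|$ has the law of $Z$ and $\E|a+b|\le\kappa(Z)$.
\end{lemma}

\begin{proof}
Put $K=\kappa(Z)$, and let $I$ be the set of positive values of $Z$. For a positive measure $\pi$ on $I$, write $G_\pi(t)=\int\min(s,t)^2\dd\pi(s)$. The law of $Z$, restricted to $I$, lies in the compact polytope
\[
\mathcal P=\{\pi\ge0:\ G_\pi(t)\le Kt\ \text{for all }t\in I\}.
\]
Let $\pi$ be a nonzero vertex, with support $s_1<\dots<s_r$, and put $s_0=0$. The function $G_\pi(t)-Kt$ is strictly convex on each $[s_{i-1},s_i]$ and strictly decreasing after $s_r$. So the constraint at $t$ is strict when $t$ is outside the support. A vertex saturates at least $|I|$ constraints, whence $G_\pi(s_i)=Ks_i$ for every $i$. Taking differences gives
\begin{equation}\label{eq:tails}
\pi([s_i,\infty))=\frac K{s_{i-1}+s_i},\qquad1\le i\le r.
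\end{equation}
In particular $\pi$ has mass $K/s_1$.

Split $(0,0)$ evenly into $(\pm s_1,0)$. On the positive branch perform, for $i=1,\dots,r-1$, the two splittings
\[
(s_i,s_{i-1})\to\{(s_i,-s_i),\,(s_i,s_i)\},\qquad
(s_i,s_i)\to\{(-s_i,s_i),\,(s_{i+1},s_i)\}.
\]
Treat the negative branch symmetrically. On the positive branch, $a+b$ is a nonnegative martingale started at $s_1$, and it vanishes at all the points $(s_i,-s_i)$ and $(-s_i,s_i)$. The point $(s_i,s_{i-1})$ is therefore reached with conditional probability $s_1/(s_{i-1}+s_i)$. It is reached exactly when the final value satisfies $|a|\ge s_i$. Also $\E|a+b|=s_1$.

By \eqref{eq:tails}, if this laminate is given total mass $K/s_1$, then $|a|$ has distribution $\pi$ and $|a+b|$ has integral $K$. Write the law of $Z$ on $I$ as a convex combination of vertices, and combine these measures with the same weights. The total mass is $\mathbb P(Z>0)$. Leave the remaining mass at $(0,0)$.
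\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
If simple variables $Z_j$ increase to $Z$, then $\kappa(Z_j)$ and the first two moments of $Z_j$ converge to those of $Z$. By a diagonal argument we may assume that $Z$ takes finitely many values. We first treat the Poisson space.

\smallskip
\emph{Step 1: from finite dimension to $\Gamma$.} Fix $\epsilon>0$. Choose an open ball $B$ and an integer $N_0$ such that $D=\{2\le\omega(B)\le N_0\}$ has probability at least $1-\epsilon$. Choose a smooth function $0<f\le1$, equal to $1$ near $\overline B$ and proportional to $e^{-|x|}$ near infinity, with $\int_{B^c}f\dd x\le\epsilon$. Then $|\nabla f|+|\Delta f|\le Cf$ for some $C$. Put
\[
\chi(\omega)=\prod_{x\in\omega\setminus B}(1-f(x)).
\]
We have $0\le\chi\le1$, $\E\chi\ge1-\epsilon$, and, with all sums and products over $\omega\setminus B$,
\begin{equation}\label{eq:cut}
\sum_x\big(|\nabla_x\chi|+|\Delta_x\chi|\big)\le C\sum_xf(x)\prod_{y\ne x}(1-f(y))\le C.
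\end{equation}

Let $O_N\subset\R^{kN}$ be the open set of $N$-tuples of points of $B$ with strictly increasing first coordinates. Given $\omega(B)=N$, the points in $B$ are uniformly distributed on $O_N$ and independent of $\chi$. Let $\varphi$ be smooth and compactly supported in the disjoint union of $O_2,\dots,O_{N_0}$, extended by zero, and put $\Phi(\omega)=\chi(\omega)\varphi(\omega\cap B)$.

For almost every $\omega$, the map $x\mapsto\Phi(\omega+\varepsilon_x)$ is smooth, since it vanishes near $\partial B$, and its derivatives decay exponentially. The Mecke formula and integration by parts give
\[
\E[\Phi\,\LL e_g]=-\E\Big[e_g\sum_{x\in\omega}\Delta_x\Phi\Big].
\]
By Lemma~\ref{lem:poisson} and \eqref{eq:cut}, $\Phi\in\Dom\LL$ and $\LL\Phi$ is bounded. By \eqref{eq:grad} and \eqref{eq:cut},
\begin{equation}\label{eq:error}
|\nabla\Phi-\chi\nabla\varphi|\le C\|\varphi\|_\infty.
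\end{equation}
For small $\theta>0$, the function $1+\theta\LL\Phi$ lies between $1/2$ and $3/2$ and is the density of a probability measure $\nu$. By the spectral theorem, the field of $(\nu,\mu)$ is $\theta\nabla\Phi$.

Let $\psi$ be a second function of the same kind as $\varphi$. In the coordinates of $\R^{kN}$, set $z=(\partial_2\psi,-\partial_1\psi,0,\dots,0)$, viewed as a field on the points in $B$. Integration by parts in $O_N$ gives $\delta(\chi z)=0$. Thus \eqref{eq:dual} yields
\begin{equation}\label{eq:flow}
\T_{\rho_2}(\nu,\mu)\le\theta\,\E|\nabla\Phi+\chi z|.
\end{equation}

\emph{Step 2: the value $\kappa(Z)$.} On each $O_N$, take $\varphi_n,\psi_n$ as in \eqref{eq:laminate} for the laminate of Lemma~\ref{lem:stair}. By \eqref{eq:error}, the pairs $(|\nabla\Phi_n|,|\nabla\Phi_n+\chi z_n|)$ are uniformly bounded and converge in law to $\chi\one_D\,(|a|,|a+b|)$, with $(a,b)$ independent of $\omega$. Let $\epsilon\to0$ and extract a diagonal sequence. The fields converge as required, and \eqref{eq:flow} gives $\limsup\T_{\rho_2}(\nu_n,\mu)/\theta_n\le\kappa(Z)$. Theorem~\ref{thm:main} gives the reverse inequality for the lower limit.

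\smallskip
\emph{Step 3: the value $\E Z$.} Cut each $O_N$ by hyperplanes into open pieces of relative volumes $\mathbb P(Z=s)$. On the piece indexed by $s$, let $\varphi_n^s$ realize the laminate which is uniform on $(\pm1,0)$. Build $\Phi_n$ from $\sum_ss\varphi_n^s$, and $\Phi_n'$ from $\sum_s\varphi_n^s$. Then $|\nabla\Phi_n|$ is uniformly bounded and tends in law to $\chi\one_DZ$, with $Z$ independent of $\omega$. Moreover
\[
\limsup_n\|\nabla\Phi_n'\|_\infty\le1,\qquad
\E[\Phi_n'\,\LL\Phi_n]=\langle\nabla\Phi_n',\nabla\Phi_n\rangle\to\E[\chi^2\one_D]\,\E Z.
\]
Using $\Phi_n'$ in \eqref{eq:dual} and letting $\epsilon\to0$ diagonally, we get $\liminf\T_{\rho_2}(\nu_n,\mu)/\theta_n\ge\E Z$. Theorem~\ref{thm:main} gives the other inequality.

\smallskip
On Wiener space, use functions of the first two coordinates, whose Gaussian density we denote by $\varrho$. Apply \eqref{eq:laminate} on each cell of a fine grid covering a large square, so that $\varrho$ is nearly constant on each cell. Take $\Phi=\varphi$ and $z=\varrho^{-1}(\partial_2(\varrho\psi),-\partial_1(\varrho\psi))$. Then $\LL\Phi$ is bounded, $\delta z=0$, and $z=(\partial_2\psi,-\partial_1\psi)+O(\|\psi\|_\infty)$. Steps 2 and 3 apply with $\chi=1$.
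\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Reverse inequalities}

We first find the largest possible loss in \eqref{eq:upper} in terms of $\|v\|_2$, the quantity that spectral computations provide.

\begin{proposition}\label{prop:log}
In the setting of Theorem~\ref{thm:main}, suppose that $\nu\ne\nu'$ and that the field $v$ exists and belongs to $\HH$. Then $\T=\T_\rho(\nu,\nu')$ satisfies
\begin{equation}\label{eq:log}
1\le\frac{\E|v|}{\T}\le1+\log\frac{\|v\|_2}{\T}.
\end{equation}
On the Poisson and Wiener spaces, for every $r\ge1$, there is a sequence of measures along which $\|v\|_2/\T\to r$ and $\E|v|/\T\to1+\log r$.
\end{proposition}

\begin{proof}
Put $V=\|v\|_2\ge\T$. For $s\ge0$ we have $\int_0^\infty\min(s,t)^2t^{-2}\dd t=2s$. So Theorem~\ref{thm:main} gives
\[
2\,\E|v|\le\int_0^\infty\min(t^2,\,t\T,\,V^2)\,\frac{\mathrm dt}{t^2}=2\T+\T\log\frac{V^2}{\T^2}.
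\]
For the last assertion, let $\mathbb P(Z>t)$ equal $1$ on $[0,1)$, $1/(2t)$ on $[1,r^2)$, and $0$ afterwards. Then $\E[\min(Z,t)^2]=\min(t^2,t,r^2)$. Hence $\kappa(Z)=1$, $\E Z^2=r^2$ and $\E Z=1+\log r$, and we apply Theorem~\ref{thm:sharp}.
\end{proof}

For polynomial densities the loss depends only on the degree.

\begin{proposition}
On Wiener space, let $\nu$ have density $1+\sum_{j=1}^nL_j$, with $L_j$ in the $j$-th chaos, and put $V^2=\sum_j\|L_j\|_2^2/j$. Then
\[
\tfrac34\,3^{1-n}\,V\le\T_\rho(\nu,\mu)\le V.
\]
\end{proposition}

\begin{proof}
We may assume $V>0$. The field $v=\sum_j\nabla L_j/j$ is a Hilbert-valued polynomial of degree at most $n-1$, with $\|v\|_2=V$. Hypercontractivity gives $\|v\|_4^2\le3^{n-1}V^2$. Insert $\min(s,t)^2\ge s^2-s^4/(4t^2)$ in Theorem~\ref{thm:main} and take $t=\|v\|_4^2/V$. This gives $\T_\rho(\nu,\mu)\ge\frac34V^3/\|v\|_4^2$.
\end{proof}

\subsection{Asymptotic distances between processes}

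The constant $1$ in the lower bound makes \eqref{eq:upper} asymptotically exact when the field concentrates. If $v^n$ is the field of $(\nu_n,\nu_n')$ and $c_n>0$, then taking $t=c_n$ in Theorem~\ref{thm:main} shows that
\begin{equation}\label{eq:exact}
|v^n|/c_n\to1\ \text{in }L^1(\mu)\quad\Longrightarrow\quad\T_\rho(\nu_n,\nu_n')\sim c_n.
\end{equation}
On $\Gamma$ the quantity $|v|^2$ is a sum over points, so the assumption is a law of large numbers. Here is an illustration.

\begin{proposition}
Let $k\ge3$, and let $Y$ have a density $f\in C_c^\infty(\R^k)$. Let $\nu_R$ be the law of the Poisson process with an independent extra point at $RY$, and put $h=(-\Delta)^{-1}f$. Then
\[
\T_{\rho_2}(\nu_R,\mu)\sim R^{1-k/2}\,\|\nabla h\|_{L^2(\R^k)},\qquad R\to\infty.
\]
\end{proposition}

\begin{proof}
By the Mecke formula, $\nu_R$ has density $\sum_{x\in\omega}f_R(x)$, where $f_R=R^{-k}f(\cdot/R)$. Hence $v_\alpha(\omega,x)=\nabla(\alpha-\Delta)^{-1}f_R(x)$. Since $k\ge3$, Plancherel's theorem shows that this converges in $\HH$ to $v(\omega,x)=R^{1-k}(\nabla h)(x/R)$. Campbell's formulas give
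\[
\E|v|^2=R^{2-k}\int|\nabla h|^2\dd x,\qquad
\operatorname{Var}(|v|^2)=R^{4-3k}\int|\nabla h|^4\dd x.
\]
The relative variance is $O(R^{-k})$, and \eqref{eq:exact} applies.
\end{proof}

In this example $\E\sum_x|v(\omega,x)|=\infty$, because $|\nabla h|$ decays like $|x|^{1-k}$. It is therefore essential to use the $\ell^2$ norm in \eqref{eq:upper}.

\subsection{The total variation distance}

Let $\mu_\sigma$ be the Poisson measure with finite diffuse intensity $\sigma$ on a space $\Lambda$. Let $\rho_1$ count the points at which two configurations differ, and let $\nabla_x^\sharp F=F(\cdot+\varepsilon_x)-F$. The associated semi-group $P_t^\sharp=e^{-t\LL^\sharp}$ keeps each point with probability $e^{-t}$ and adds a Poisson process of intensity $(1-e^{-t})\sigma$. Inequality (3.4) of \cite{DJS} reads
\[
\T_{\rho_1}(\nu,\mu_\sigma)\le\E W,\qquad
W=\int_\Lambda\big|(\Id+\LL^\sharp)^{-1}\nabla_x^\sharp L\big|\dd\sigma(x).
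\]
The chaos expansion gives $\E W\le\sqrt{\sigma(\Lambda)}\,\|L-1\|_2$. This gradient has a commutation relation and a Rademacher property, but no chain rule. The next example shows that $W$ can have its largest possible order, with probability bounded below, while the distance stays bounded.

\begin{proposition}
There is $c>0$ such that, whenever $\sigma(\Lambda)=m+1$ is large enough, some probability measure $\nu$ with density between $1/2$ and $3/2$ satisfies
\[
\T_{\rho_1}(\nu,\mu_\sigma)\le\frac1{2e},\qquad\mu_\sigma(W\ge c\sqrt m)\ge c.
\]
\end{proposition}

\begin{proof}
Partition $\Lambda$ into $\Lambda_1$ and $\Lambda_2$, of masses $1$ and $m$, and let $\omega_2$ be the restriction of $\omega$ to $\Lambda_2$. Put
\[
a=\one_{\{\omega(\Lambda_1)=0\}}-e^{-1},\qquad
\xi=\frac{\omega(\Lambda_2)-m}{\sqrt m},\qquad
L=1+\tfrac12\,a\sin\xi.
\]
If $F$ is $1$-Lipschitz for $\rho_1$, then
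\[
\big|\E[Fa\mid\omega_2]\big|=e^{-1}\big|F(\omega_2)-\E[F\mid\omega_2]\big|\le e^{-1}\E[\omega(\Lambda_1)]=e^{-1}.
\]
This proves the first inequality.

For $x\in\Lambda_2$ we have $\sqrt m\,\nabla_x^\sharp L=\frac12a\cos\xi+O(m^{-1/2})$ uniformly, so
\[
\sqrt m\,(\Id+\LL^\sharp)^{-1}\nabla_x^\sharp L=\frac12\int_0^\infty e^{-t}\,(P_t^\sharp a)\,(P_t^\sharp\cos\xi)\dd t+O(m^{-1/2}).
\]
Consider the event $\{\omega(\Lambda_1)=0,\ |\xi|\le1\}$, whose probability has a positive limit. On it, $P_t^\sharp a=\exp(e^{-t}-1)-e^{-1}>0$. For each $t$, the central limit theorem gives, uniformly on this event,
\[
P_t^\sharp\cos\xi=e^{-(1-e^{-2t})/2}\cos(e^{-t}\xi)+o(1)\ge e^{-1/2}\cos1+o(1).
\]
By dominated convergence, the integral is bounded below by a positive constant for large $m$. Integrating over $x\in\Lambda_2$ gives $W\ge c\sqrt m$ on the event.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADL} S. Albeverio, A. Daletskii and E. Lytvynov, \emph{Laplace operators on differential forms over configuration spaces}, J. Geom. Phys. \textbf{37} (2001).

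\bibitem{AKR} S. Albeverio, Yu. G. Kondratiev and M. R\"ockner, \emph{Analysis and geometry on configuration spaces}, J. Funct. Anal. \textbf{154} (1998), 444--500.

\bibitem{ABT} L. Ambrosio, E. Bru\`e and D. Trevisan, \emph{Lusin-type approximation of Sobolev by Lipschitz functions, in Gaussian and $RCD(K,\infty)$ spaces}, Adv. Math. \textbf{339} (2018); arXiv:1712.06315.

\bibitem{AST} L. Ambrosio, F. Stra and D. Trevisan, \emph{A PDE approach to a 2-dimensional matching problem}, Probab. Theory Related Fields \textbf{173} (2019).

\bibitem{BSV} N. Boros, L. Sz\'ekelyhidi Jr. and A. Volberg, \emph{Laminates meet Burkholder functions}, J. Math. Pures Appl. \textbf{100} (2013).

\bibitem{BS} H. Brezis and W. A. Strauss, \emph{Semi-linear second-order elliptic equations in $L^1$}, J. Math. Soc. Japan \textbf{25} (1973).

\bibitem{Bu} D. L. Burkholder, \emph{Explorations in martingale theory and its applications}, Lecture Notes in Math. 1464, Springer, 1991.

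\bibitem{Ch} K. P. Choi, \emph{Some sharp inequalities for martingale transforms}, Trans. Amer. Math. Soc. \textbf{307} (1988).

\bibitem{CFM} S. Conti, D. Faraco and F. Maggi, \emph{A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions}, Arch. Ration. Mech. Anal. \textbf{175} (2005).

\bibitem{DJS} L. Decreusefond, A. Joulin and N. Savy, \emph{Upper bounds on Rubinstein distances on configuration spaces and applications}, Commun. Stoch. Anal. \textbf{4} (2010); arXiv:0812.3221.

\bibitem{DS} L. Dello Schiavo and K. Suzuki, \emph{Configuration spaces over singular spaces II: Curvature}, preprint, 2022.

\bibitem{ES} O. Enchev and D. W. Stroock, \emph{Rademacher's theorem for Wiener functionals}, Ann. Probab. \textbf{21} (1993).

\bibitem{EH} M. Erbar and M. Huesmann, \emph{Curvature bounds for configuration spaces}, Calc. Var. Partial Differential Equations \textbf{54} (2015).

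\bibitem{FU} D. Feyel and A. S. \"Ust\"unel, \emph{Monge--Kantorovitch measure transportation and Monge--Amp\`ere equation on Wiener space}, Probab. Theory Related Fields \textbf{128} (2004).

\bibitem{Lo} G. Loeper, \emph{Uniqueness of the solution to the Vlasov--Poisson system with bounded density}, J. Math. Pures Appl. \textbf{86} (2006).

\bibitem{MS} S. M\"uller and V. \v Sver\'ak, \emph{Convex integration for Lipschitz mappings and counterexamples to regularity}, Ann. of Math. \textbf{157} (2003).

\bibitem{Nu} D. Nualart, \emph{The Malliavin calculus and related topics}, 2nd ed., Springer, 2006.

\bibitem{OSS} Y. Ouyang, D. Spector and C. B. Stockdale, \emph{A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform}, preprint, 2026 (reference given from memory).

\bibitem{Pe} R. Peyre, \emph{Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance}, ESAIM Control Optim. Calc. Var. \textbf{24} (2018).

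\bibitem{Ri} G. V. Riabov, \emph{A representation for the Kantorovich--Rubinstein distance on the abstract Wiener space}, preprint, 2016.

\bibitem{RS} M. R\"ockner and A. Schied, \emph{Rademacher's theorem on configuration spaces and applications}, J. Funct. Anal. \textbf{169} (1999).

\end{thebibliography}

\end{document}
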